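# A SHORT PROOF OF THE CONVERGENCE RATE FOR MODIFIED TIKHONOV REGULARIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Neubauer showed that his modified Tikhonov method converges with the rate $O(\delta)$ in the Bregman distance if a variational source condition holds and the parameters tend to zero fast enough. We prove this theorem by one application of the intermediate value theorem, without an auxiliary minimization problem or a compactness argument. Apart from the source condition, we need a convex penalty, a continuous operator on a convex set, and one element that is not a solution and whose penalty is at most that of the exact solution.

**1. Introduction.** The subject of this note is the stable solution of an ill-posed equation

$$F(x)=y, \tag{1.1}$$

with a nonlinear operator $F:\mathcal D(F)\subset X\to Y$, from data $y^\delta$ satisfying $\|y-y^\delta\|\le\delta$.

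In Tikhonov regularization one minimizes $\frac1p\|F(x)-y^\delta\|^p+\alpha R(x)$ with a convex penalty $R$ (see, e.g., [1, 8]). If an exact solution $x^\dagger$ satisfies the variational source condition introduced in [3], the choice $\alpha\sim\delta^{p-1}$ leads, for $p>1$, to the rate $O(\delta)$ in the Bregman distance. This choice is tailored to the source condition, which is rarely known in advance.

To avoid this difficulty, Neubauer replaced the residual in the functional by its distance from $\delta$, first in Hilbert spaces [5, 6] and later in Banach spaces [7]. The main result of [7], Theorem 2.5, says that the rate $O(\delta)$ is then obtained whenever the regularization parameter is $O(\delta^p)$ and the minimization is accurate enough.

The proof in [7], the only one known to us, passes through a second regularization method, the residual method (cf. [2]). It first minimizes $R$ subject to $\|F(x)-y^\delta\|\le\delta$, using weak compactness, weak closedness and lower semicontinuity. It then shows by contradiction that the constraint is active, by moving the minimizer along a segment towards an element $x_*$ of small penalty. Finally, this minimizer is inserted into the modified functional.

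We observe that the element to be inserted need not minimize anything. It only needs residual $\delta$ and penalty at most $R(x^\dagger)$, and such an element lies on the segment from $x^\dagger$ to $x_*$. The idea of moving towards $x_*$ is taken from [7, Lemma 2.2]; what is new is to start at $x^\dagger$, which makes the residual method unnecessary. The last step, from bounds on residual and penalty to a bound on the Bregman distance, is the usual one (see [3, 7] and [4, Theorem 2.8]).

The proof is given in the next section, followed by two supplements on which it does not depend. In the last section we treat an integral equation that is not covered by the assumptions of [7].

**2. The convergence rate.** Let $\mathcal D:=\{x\in\mathcal D(F):R(x)<\infty\}$. For $\beta>0$ and $\eta\ge0$, a regularized solution is any $x_\beta^{\delta,\eta}\in\mathcal D$ with

$$\begin{aligned} f_\beta^\delta(x_\beta^{\delta,\eta})&\le f_\beta^\delta(x)+\eta\quad\text{for all }x\in\mathcal D,\\ f_\beta^\delta(x)&:=\bigl|\,\|F(x)-y^\delta\|-\delta\,\bigr|^p+\beta R(x).\end{aligned} \tag{2.1}$$

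We work under three conditions.

(B1) $X$ and $Y$ are real normed spaces, $1\le p<\infty$, the functional $R:X\to[0,\infty]$ and the set $\mathcal D$ are convex, and $F$ is continuous on $\mathcal D$.

(B2) There are $x^\dagger,x_*\in\mathcal D$ with $F(x^\dagger)=y$, $F(x_*)\ne y$ and $R(x_*)\le R(x^\dagger)$.

(B3) There are $\xi\in\partial R(x^\dagger)$, $c_1\in[0,1)$, $c_2\ge0$ and $\rho>0$ such that the Bregman distance $D_\xi(x,x^\dagger):=R(x)-R(x^\dagger)-\langle\xi,x-x^\dagger\rangle\ge0$ satisfies

$$\langle\xi,x^\dagger-x\rangle\le c_1D_\xi(x,x^\dagger)+c_2\|F(x)-y\|$$

whenever $x\in\mathcal D$, $R(x)\le R(x^\dagger)+\rho$ and $\|F(x)-y\|\le\rho$.

Adding $R(x)-R(x^\dagger)$ to both sides, we may write the inequality in (B3) as

$$(1-c_1)D_\xi(x,x^\dagger)\le R(x)-R(x^\dagger)+c_2\|F(x)-y\|. \tag{2.2}$$

*Remark 2.1.* These conditions follow from assumptions (A1)–(A10) of [7]. Condition (B1) is contained in (A1)–(A4) and (A8). Assumptions (A5) and (A10) provide $x^\dagger$ and (B3). Assumption (A7) provides an $x_*\in\mathcal D$ whose penalty is strictly smaller than that of every solution; such an $x_*$ is not a solution, so (B2) holds. The next theorem therefore contains [7, Theorem 2.5]. It does not use reflexivity, completeness, lower semicontinuity of $R$, weak closedness of $F$, the compactness assumption (A6), or the Radon–Riesz type assumption (A9).

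**Theorem 2.2.** *Let* (B1)–(B3) *hold. If $\beta=O(\delta^p)$ and $\eta=O(\beta\delta)$ as $\delta\to0$, then all solutions of* (2.1) *satisfy*

$$D_\xi(x_\beta^{\delta,\eta},x^\dagger)=O(\delta)\quad\text{and}\quad\|F(x_\beta^{\delta,\eta})-y\|=O(\delta). \tag{2.3}$$

*More precisely, let $\beta>0$, $\eta\ge0$ and $\varepsilon:=2\delta+(\beta R(x^\dagger)+\eta)^{1/p}$. If $2\delta\le\|F(x_*)-y\|$ and $\max\{\varepsilon,\eta/\beta\}\le\rho$, then*

$$D_\xi(x_\beta^{\delta,\eta},x^\dagger)\le\frac{\eta/\beta+c_2\varepsilon}{1-c_1}\quad\text{and}\quad\|F(x_\beta^{\delta,\eta})-y\|\le\varepsilon. \tag{2.4}$$

*Proof.* The segment from $x^\dagger$ to $x_*$ lies in $\mathcal D$, and $R\le R(x^\dagger)$ on it by convexity. The continuous function $\|F(\cdot)-y^\delta\|$ is at most $\delta$ at $x^\dagger$ and at least $\|F(x_*)-y\|-\delta\ge\delta$ at $x_*$. Hence it equals $\delta$ at some point $z$ of the segment. For $x:=x_\beta^{\delta,\eta}$, comparison with $z$ in (2.1) gives

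$$\bigl|\,\|F(x)-y^\delta\|-\delta\,\bigr|^p+\beta R(x)\le\beta R(z)+\eta\le\beta R(x^\dagger)+\eta. \tag{2.5}$$

Both terms on the left are nonnegative, so

$$\|F(x)-y\|\le\|F(x)-y^\delta\|+\delta\le\varepsilon\quad\text{and}\quad R(x)-R(x^\dagger)\le\eta/\beta.$$

Both bounds are at most $\rho$. Thus (2.2) applies to $x$, and (2.4) follows. If $\beta=O(\delta^p)$ and $\eta=O(\beta\delta)$, then $\varepsilon$ and $\eta/\beta$ are $O(\delta)$. The smallness conditions then hold for small $\delta$, and (2.4) yields (2.3). $\square$

*Remark 2.3.* Let $x^\delta$ minimize $R$ on $M^\delta:=\{x\in\mathcal D:\|F(x)-y^\delta\|\le\delta\}$; this is the comparison element of [7]. The proof there that $x^\delta$ has residual $\delta$ uses $R(x_*)<R(x^\delta)$. This is true for small $\delta$, which is enough for the rate, but it takes a further argument, since it does not follow from $x_*\notin M^\delta$. For instance, take $X=Y=\mathbf R$, $F(x)=x$, $R(x)=x^2$, $y=y^\delta=2$, $x_*=-1$ and $\delta=5/2$. Then $x_*\notin M^\delta$, but $x^\delta=0$ has residual $2$. In the proof above this question does not arise.

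The statement of [7, Theorem 2.5] has $x^\delta$ as the second argument of $D_\xi$, whereas its proof has $x^\dagger$. We regard this as a misprint, but the printed version follows as well. Indeed, (2.2) gives $D_\xi(x^\delta,x^\dagger)\le2c_2\delta/(1-c_1)$ for $2\delta\le\rho$, and

$$R(x)-R(x^\delta)-\langle\xi,x-x^\delta\rangle=D_\xi(x,x^\dagger)-D_\xi(x^\delta,x^\dagger).$$

Our first supplement shows that larger values of $\beta$ are admissible. It combines (2.5) with the argument used for standard Tikhonov regularization in [3].

**Corollary 2.4.** *Let* (B1)–(B3) *hold. Then* (2.3) *remains true if $\beta\to0$, $\beta=O(\delta^{p-1})$ and $\eta=O(\beta\delta)$ as $\delta\to0$.*

*Proof.* Since $\varepsilon\to0$ and $\eta/\beta\to0$, both (2.2) and (2.5) hold for $x:=x_\beta^{\delta,\eta}$ if $\delta$ is small. Define $u\ge0$ by $u\delta=\bigl|\|F(x)-y^\delta\|-\delta\bigr|$. Then $\|F(x)-y\|\le(u+2)\delta$, and the two inequalities combine to

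$$\frac{\delta^{p-1}}{\beta}\,u^p+(1-c_1)\frac{D_\xi(x,x^\dagger)}{\delta}\le\frac{\eta}{\beta\delta}+c_2(u+2).$$

The factor $\delta^{p-1}/\beta$ is bounded away from zero, and it tends to infinity if $p=1$. Hence $u$ is bounded, and so is $D_\xi(x,x^\dagger)/\delta$. $\square$

For $\eta>0$, solutions of (2.1) exist because $f_\beta^\delta\ge0$. Their existence for $\eta=0$ is a separate question, treated in [7, Theorem 2.3], and here compactness does enter. For completeness we answer it for small $\delta$, under assumptions that are again implied by (A1)–(A10).

**Proposition 2.5.** *Let* (B1)–(B3) *hold with $R(x_*)<R(x^\dagger)$. Suppose that $Y$ is reflexive, $R$ is weakly sequentially lower semicontinuous, $F$ is weakly sequentially closed, and each sequence in $\mathcal D$ on which $R$ and $\|F\|$ are bounded has a weakly convergent subsequence. Then, for all sufficiently small $\delta>0$ and all $\beta>0$, the functional $f_\beta^\delta$ has a minimizer in $\mathcal D$.*

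*Proof.* Let $2\delta\le\min\{\rho,\|F(x_*)-y\|\}$ and $2c_2\delta\le R(x^\dagger)-R(x_*)$. On a minimizing sequence $\{x_k\}$, both $R$ and $\|F\|$ are bounded. Passing to a subsequence, we have $x_k\rightharpoonup v\in\mathcal D$ and $F(x_k)\rightharpoonup F(v)$, so that

$$R(v)\le\liminf R(x_k),\qquad\|F(v)-y^\delta\|\le\liminf\|F(x_k)-y^\delta\|.$$

If $\|F(v)-y^\delta\|\ge\delta$, these inequalities show that $v$ is a minimizer.

Otherwise $\|F(v)-y\|\le2\delta$. Then $R(v)\ge R(x_*)$, since $R(v)<R(x_*)$ and (2.2) would give $R(x^\dagger)-R(x_*)<2c_2\delta$. As in the proof of Theorem 2.2, the segment from $v$ to $x_*$ contains a point $z$ with residual $\delta$ and $R(z)\le R(v)$. Thus $f_\beta^\delta(z)\le\beta R(v)\le\lim f_\beta^\delta(x_k)$, and $z$ is a minimizer. $\square$

**3. Application to a nonlinear integral equation.** Let $X=L^2[0,1]$ and $Y=C[0,1]$, and consider the Hammerstein operator

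$$F(x)(t):=\int_0^1k(s,t)\,x(s)^2\,ds$$

with a continuous kernel $k$. Put $\kappa:=\max|k|$. We choose $1\le p<\infty$ and $R(x):=\|x-x_*\|^2$ with $x_*\in X$.

The space $Y$ is not reflexive. Moreover, $F$ is not weakly sequentially closed if $g:=\int_0^1k(s,\cdot)\,ds\neq0$. Indeed, $x_n(s):=\sqrt2\sin(n\pi s)$ tends weakly to $0$, while $F(x_n)\to g\ne F(0)$. So assumptions (A1) and (A3) of [7] fail. Condition (B1), however, holds, because $\|F(x)-F(z)\|\le\kappa\|x+z\|\,\|x-z\|$.

Suppose that a solution $x^\dagger\ne x_*$ of (1.1) satisfies the source condition

$$x^\dagger(s)-x_*(s)=x^\dagger(s)\int_0^1k(s,t)\,w(t)\,dt,\qquad w\in L^1[0,1],\quad\kappa\|w\|_{L^1}<1. \tag{3.1}$$

Here $\xi=2(x^\dagger-x_*)$ and $D_\xi(x,x^\dagger)=\|h\|^2$, where $h:=x-x^\dagger$. From (3.1) and $2x^\dagger h=x^2-(x^\dagger)^2-h^2$ we obtain

$$\begin{aligned}\langle\xi,x^\dagger-x\rangle&=\int_0^1w(t)\bigl(F(h)-F(x)+y\bigr)(t)\,dt\\&\le\kappa\|w\|_{L^1}\|h\|^2+\|w\|_{L^1}\|F(x)-y\|.\end{aligned}$$

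This is (B3) with $c_1=\kappa\|w\|_{L^1}$, $c_2=\|w\|_{L^1}$ and arbitrary $\rho$. If $F(x_*)$ were equal to $y$, the choice $x=x_*$ would give $2\|x^\dagger-x_*\|^2\le c_1\|x^\dagger-x_*\|^2$, which is impossible. Since $R(x_*)=0$, condition (B2) holds too.

Consequently, for $0<\beta=O(\delta^p)$ and $0<\eta=O(\beta\delta)$, regularized solutions exist, and by Theorem 2.2 they satisfy

$$\|x_\beta^{\delta,\eta}-x^\dagger\|_{L^2}=O(\sqrt\delta).$$
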